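# Maximal Order of Three Step and Multistep Schemes with Lagged Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the three step schemes of Regmi, Argyros, Argyros and George, the last weight is formed without the function value that it multiplies. We determine what such a lag costs. For real scalar equations, consider schemes without memory whose weights are Borel functions of prescribed Hermite data, including the function and its derivative at the starting point. We find the exact maximal order for every number $m$ of substeps and every set of lagged weights. With one derivative evaluation and a lag from the third substep on, the maximal orders for $m=3,4,\dots$ are $6,10,18,32,56,\dots$. They grow like $(1.7548\ldots)^m$, whereas the Kung–Traub bound is $2^m$. In every nonzero real Banach space, the three step family has maximal order exactly six if its weights are measurable functions of the data used by Ostrowski's scheme.

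**Keywords:** multistep schemes; lagged weights; maximal order; lower error bound; Banach space

## 1. Introduction

Let $F$ be a differentiable operator between real Banach spaces, and let $x_*$ be a simple solution of

$$F(x)=0. \tag{1}$$

Regmi et al. [1] gave local and semi-local convergence criteria for the family

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n&=y_n-A_nF'(x_n)^{-1}F(y_n),\\
x_{n+1}&=z_n-B_nF'(x_n)^{-1}F(z_n),
\end{aligned}\tag{2}$$

where $A_n=A(x_n,y_n)$ and $B_n=B(x_n,y_n)$. Write $[y,x;F]=\int_0^1F'(x+\theta(y-x))\,d\theta$. Two members of the family are the following.

**Traub's scheme** [2]: $A_n=B_n=I$. Its order is four.

**Three step Ostrowski scheme** [3,4]: $A_n=B_n=(2[y_n,x_n;F]-F'(x_n))^{-1}F'(x_n)$. Its order is six.

The scalar families in [5,6] also have the form (2) and order six, while the order quoted in [1] is five. Since the weights are free, it is natural to ask how small they can make the error.

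The upper bounds on the order known to us depend only on the evaluations made. Kung and Traub [7] attained order $2^{d-1}$ with $d$ evaluations and conjectured that this is optimal. Woźniakowski [8] proved the conjecture for Hermite data, and Colbrook [9] proved it in general. Systems and paired function and Jacobian evaluations are treated in [10]. For the four scalar evaluations of the schemes above, the bound is eight.

Scheme (2) has a restriction that these bounds do not detect: $B_n$ does not depend on $F(z_n)$. We call such a weight *lagged*. It can be assembled while $F(z_n)$ is being evaluated. Unlike in parallel root finding [11], where several points are evaluated simultaneously, each value is still used in the very next substep, but only linearly.

For a real function $f$, we study the general scheme

$$u_0=x_n,\qquad u_{k+1}=u_k-W_kf(u_k)\quad(0\le k<m),\qquad x_{n+1}=u_m. \tag{3}$$

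At $u_k$ it evaluates $f,\dots,f^{(r_k-1)}$, where $r_0\ge2$ and $r_k\ge1$. The weights with index in a set $\Lambda\subset\{1,\dots,m-1\}$ are lagged. Define

$$P_0=1,\qquad S_k=\sum_{i=0}^kr_iP_i,\qquad
P_{k+1}=\begin{cases}S_k,&k\notin\Lambda,\\ P_k+S_{k-1}-P_{k-1},&k\in\Lambda.\end{cases}\tag{4}$$

We prove that **the maximal order of (3), over all Borel weights without memory, is exactly $P_m$** (Theorems 1 and 2). For $\Lambda=\emptyset$ this is the classical value $r_0\prod_{k\ge1}(1+r_k)$, and the new content is the case $\Lambda\ne\emptyset$. Theorem 3 bounds the order of (2) with measurable operator weights in Banach space.

The optimal weights combine inverse interpolation [2,7] with the familiar use of the slope of an interpolant (see, e.g., [12]). The lower error bound starts from the classical idea of perturbing $f$ by the node polynomial [8,13]. Here we must also use perturbations that change an observed value. Moreover, a scheme can waste one substep in order to make a later lagged weight superconvergent (Example 3). The main work is to show that this never raises the final order.

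Section 2 contains the conditions and the properties of sequence (4). Local convergence is proved in Section 3 and the lower error bound in Section 4. Banach spaces are treated in Section 5, and Sections 6 and 7 give examples and conclusions.

## 2. Majorizing Sequence for the Orders

Put

$$\omega_k(t)=\prod_{i=0}^k(t-u_i)^{r_i},$$

and let $H_k$ be the Hermite interpolant of $f$ at the zeros of $\omega_k$. Thus $H_k$ records the evaluations made at $u_0,\dots,u_k$. If nodes coincide, their multiplicities are added, which can only give the scheme more information. We use the following conditions (W).

**(W1)** For $k\notin\Lambda$, the weight $W_k$ is a real Borel function of $u_0,\dots,u_k$ and $H_k$.

**(W2)** For $k\in\Lambda$, the weight $W_k$ is a real Borel function of $u_0,\dots,u_k$ and $H_{k-1}$.

A formula for a weight is extended by zero where it is undefined. No continuity or invariance is assumed. Scheme (2) corresponds to $m=3$ and $\Lambda=\{2\}$.

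**Definition 1.** A scheme has *order* $p$ if the following holds for every $C^\infty$ map on an open set $D$ and every simple zero $x_*\in D$. For all $x_n$ close to $x_*$, the substeps stay in $D$ and $\|x_{n+1}-x_*\|=O(\|x_n-x_*\|^p)$.

Set $Q_k=P_{k+1}-P_k$.

**Lemma 1.** *The sequence $\{P_k\}$ is increasing, and*

$$Q_k\ge\tfrac12P_k,\qquad Q_k\ge S_{k-1}-P_{k-1}\ge P_{k-1}\quad(k\ge1),\qquad Q_k\ge P_k\quad(k\notin\Lambda).\tag{5}$$

**Proof.** By induction, $P_k>0$, and then (4) gives $P_{k+1}\le S_k$. Together with $r_0\ge2$, this yields $S_k\ge2P_k$ for all $k$. If $k\notin\Lambda$, then $Q_k=S_k-P_k\ge P_k$. If $k\ge1$, both lines of (4) give $Q_k\ge S_{k-1}-P_{k-1}$. The last number is at least $S_{k-1}/2\ge\max\{P_{k-1},P_k/2\}$. $\square$

## 3. Local Convergence

Let $\zeta_k$ be the value at $0$ of the Hermite interpolant of $f^{-1}$ at $f(u_0),\dots,f(u_k)$, with multiplicities $r_0,\dots,r_k$. For distinct nodes, it is a rational function of the data at $u_0,\dots,u_k$. Define

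$$W_k=\frac{u_k-\zeta_k}{f(u_k)}\quad(k\notin\Lambda),\qquad
W_k=\frac1{H_{k-1}[u_k,\zeta_{k-1}]}\quad(k\in\Lambda),\tag{6}$$

where brackets denote divided differences. These weights satisfy (W). If $r_0=2$, the first substep is Newton's. From now on, $e_k=u_k-x_*$ and $\varepsilon=|e_0|$.

**Theorem 1.** *Scheme (3) with the weights (6) has order $P_m$.*

**Proof.** We show by induction that $e_{k+1}=O(\varepsilon^{P_{k+1}})$ and $e_{k+1}=O(\varepsilon|e_k|)$. The second estimate keeps the nodes distinct until $x_*$ is hit, after which the scheme stays at $x_*$.

The interpolation remainder for $f^{-1}$ gives

$$\zeta_k-x_*=O(|\omega_k(x_*)|)=O(\varepsilon^{S_k}).\tag{7}$$

For $k\notin\Lambda$ we have $u_{k+1}=\zeta_k$, so both estimates follow.

Let $k\in\Lambda$, and let $\mu_k$ be the maximum of $|\omega_{k-1}|+|\omega_{k-1}'|$ on the segment from $u_k$ to $x_*$. On this segment $t-u_i=O(\varepsilon^{P_i})$ for $i<k$, so $\mu_k=O(\varepsilon^{S_{k-1}-P_{k-1}})$. We have $f-H_{k-1}=\omega_{k-1}h$, where $h$, $h'$ and the coefficients of $H_{k-1}$ are uniformly bounded near $x_*$. The mean value theorem and (7) give

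$$H_{k-1}[u_k,\zeta_{k-1}]=f[u_k,x_*]+O(\mu_k).$$

Therefore

$$e_{k+1}=e_k\bigl(1-W_kf[u_k,x_*]\bigr)=O(\mu_k|e_k|),\tag{8}$$

which completes the induction. $\square$

## 4. Lower Error Bound

Suppose that conditions (W) hold. Fix a bounded open interval $D$ and an integer $N\ge r_0+\dots+r_{m-1}$. Let $\mathcal P$ be the set of real polynomials of degree at most $N$ that have a zero $x_*\in D$ and no critical point in $\overline D$. It is open in $\mathbb R^{N+1}$ and carries Lebesgue measure. Given $f\in\mathcal P$, call $u_0$ *admissible* if $u_0,\dots,u_m\in D$.

Define

$$\lambda_k=\frac{e_{k+1}}{e_k},\qquad
U_k=\prod_{i<k}\Bigl(1-\frac{e_k}{e_i}\Bigr)^{r_i}-1,\qquad
G_k=e_k\sum_{i\le k}\frac{r_i}{e_i}.\tag{9}$$

Notice that $1+U_k=\omega_{k-1}(u_k)/\omega_{k-1}(x_*)$. We use the following *tests* $(\phi,R)$.

**(T1)** $\phi=\omega_k$ and $R=e_{k+1}$, for $0\le k<m$.

**(T2)** $\phi=(t-u_k)\omega_{k-1}$ and $R=e_{k+1}$, for $k\in\Lambda$.

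**(T3)** $\phi=\omega_{k-1}$ and $R=\lambda_k$, for $k\in\Lambda$. If also $k\le m-2$, we include $R=U_{k+1}$ and $R=G_{k+1}$.

Each $R$ is a fixed polynomial in $e_0,\dots,e_{k+1}$ divided by a fixed monomial. Keep $u_0$ fixed and replace $f$ by $f+\tau\phi$. By (W), the points $u_0,\dots,u_k$ and the weights $W_0,\dots,W_k$ do not change, and $u_{k+1}$ changes by $-\tau W_k\phi(u_k)$. Hence we can differentiate in $\tau$, however irregular the weights are.

**Lemma 2.** *For almost every $f\in\mathcal P$, there is a set $Z$ of density zero at $x_*$ with the following property. Let $u_0\notin Z$ be admissible, with $2^{-\nu-1}<|e_0|\le2^{-\nu}$ for an integer $\nu\ge1$. If $q$ is the numerator or the denominator of $R$ in a test, then at $\tau=0$*

$$|dq/d\tau|\le\nu^4\bigl(|q|+2^{-\nu^2}\bigr).\tag{10}$$

**Proof.** It suffices to treat one test, one $q$, and $f$ in a closed ball $K\subset\mathcal P$. Let $Z_\nu$ be the Borel set of pairs $(u_0,f)$ such that $f\in K$, $u_0$ is admissible, $2^{-\nu-1}<|e_0|\le2^{-\nu}$, and (10) fails. Constants $C$ below do not depend on $\nu$, $u_0$ or $f$.

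First consider one line $f+\tau\phi$. It meets $K$ in an interval, on which the zero $x_*(\tau)$ is analytic. If $\phi(x_*(\tau))=0$ for some $\tau$, then $x_*(\tau)$ is constant and $q$ is a polynomial in $\tau$. Otherwise $\tau=-f(x_*(\tau))/\phi(x_*(\tau))$, so $x_*(\tau)$ is injective and $q$ is a rational function of it. In both cases the degree is bounded. Thus $q$ is constant or takes each value at most $C$ times, and a change of variable gives

$$\int_{\{|q|\le C\}}\frac{|dq/d\tau|}{|q|+2^{-\nu^2}}\,d\tau\le C'\nu^2.$$

On admissible pairs $|q|\le C$. By Markov's inequality, the line meets $Z_\nu$ in a set of $\tau$-measure $O(\nu^{-2})$.

Next we integrate over the lines. List the nodes in order, with multiplicities, as $\alpha_0,\alpha_1,\dots$. Then $\phi=\prod_{i<l}(t-\alpha_i)$ for a fixed $l$ with $2\le l\le N$. Starting from $f_0=f$, divide successively:

$$f_i=c_i+(t-\alpha_i)f_{i+1}.$$

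By (W), $\alpha_i$ is a Borel function of $u_0,c_0,\dots,c_{i-1}$. When these are fixed, the map $f_i\mapsto(c_i,f_{i+1})$ is linear and triangular with unit diagonal. By Fubini's theorem, the bijection

$$(u_0,f)\mapsto(u_0,c_0,\dots,c_{l-1},f_l)$$

therefore preserves Lebesgue measure. In the new coordinates, adding $\tau\phi$ to $f$ only adds $\tau$ to the constant coefficient of $f_l$.

On $Z_\nu$ all the new coordinates are bounded, and $|c_0|=|f(u_0)|\le C2^{-\nu}$. Hence $Z_\nu$ has measure $O(2^{-\nu}\nu^{-2})$. If $Z_\nu(f)$ denotes its section at $f$, then

$$\int_K\sum_\nu2^\nu|Z_\nu(f)|\,df<\infty.$$

So $2^\nu|Z_\nu(f)|\to0$ for almost every $f\in K$. For such $f$, take $Z=\bigcup_\nu Z_\nu(f)$. $\square$

Fix $f$ as in Lemma 2 and a sequence of admissible points $u_0\to x_*$ outside $Z\cup\{x_*\}$. For a quantity $b$ depending on $u_0$, put

$$v(b)=\lim\frac{\log|b|}{\log|e_0|}\in[-\infty,\infty].$$

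We pass to a subsequence on which the finitely many limits used below exist. The function $v$ is additive on products. It satisfies $v(b+c)\ge\min\{v(b),v(c)\}$, with equality if $v(b)\ne v(c)$. Also, $v(b)>0$ implies $b\to0$. Set

$$p_k=v(e_k)\ge0,\qquad s_k=\sum_{i\le k}r_ip_i=v(\omega_k(x_*)),$$

so that $p_0=1$.

For a test, let $\partial=f'(x_*)\,d/d\tau$ at $\tau=0$. Then $\partial x_*=-\phi(x_*)$. Hence $\partial e_i=\phi(x_*)$ whenever $u_i$ does not move.

**Lemma 3.** *The following hold for $0\le k<m$.*

(a) *$p_{k+1}\le s_k$.*

(b) *If $k\in\Lambda$, then $p_{k+1}\le s_{k-1}+p_k$.*

(c) *If $k\in\Lambda$ and $p_{k+1}>p_k$, then $p_{k+1}\le s_{k-1}+v(U_k)$.*

**Proof.** By (10), $v(\partial q)\ge v(q)$. In (T1) and (T2) the point $u_{k+1}$ does not move, which gives (a) and (b). In particular, all $p_k$ are finite. The quotient rule now gives

$$v(\partial R)\ge v(R)\quad\text{for every test.}\tag{11}$$

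For (c), take $\phi=\omega_{k-1}$ and put

$$\theta_k=\frac{f'(x_*)}{f[u_k,x_*]},\qquad V_k=1-\theta_k(1+U_k).$$

Then $v(\theta_k)=0$ and $v(1-\theta_k)\ge p_k$. By (3), $f'(x_*)W_k=\theta_k(1-\lambda_k)$. Hence

$$\partial e_{k+1}=\phi(x_*)\bigl[1-\theta_k(1-\lambda_k)(1+U_k)\bigr].$$

Since $\partial e_k=\phi(x_*)$, we obtain

$$\partial\lambda_k=\frac{\phi(x_*)}{e_k}(1-\lambda_k)V_k.\tag{12}$$

If $p_{k+1}>p_k$, then $v(1-\lambda_k)=0$, and (11) gives $v(V_k)\ge p_{k+1}-s_{k-1}$. By (b), $v(1-\theta_k)$ has the same lower bound. Now (c) follows from $\theta_kU_k=(1-\theta_k)-V_k$. $\square$

Cancellation can make $U_k$ very small. The next lemma limits this effect. Introduce the deficits

$$\Delta_k=P_k-p_k,\qquad\Sigma_k=S_k-s_k=\sum_{i\le k}r_i\Delta_i,\qquad\Sigma_{-1}=0.$$

**Lemma 4.** *Let $0\le j\le m-2$. Suppose that $p_i\le P_i$ for $i\le j$, that $p_{j+1}=p_j$, and that*

$$\Sigma_{j-1}+2\Delta_j<P_j-Q_j.\tag{13}$$

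*Then $v(U_{j+1})\le Q_j$ and $v(G_{j+1})\le Q_j$.*

**Proof.** By (13), $Q_j<P_j$. So (5) gives $j\in\Lambda$, whence $j\ge1$ and $Q_j=S_{j-1}-P_{j-1}$. We first show that

$$p_j>p_{j-1}>p_i\qquad(i<j-1).\tag{14}$$

By (5) and (13), $\Delta_j<P_j/4$. Thus $p_j>\frac34P_j>P_{j-1}$. For $j\ge2$, it remains to check that $\Delta_{j-1}<Q_{j-2}$, which means $p_{j-1}>P_{j-2}$.

- If $j-1\in\Lambda$, then $P_j=S_{j-2}+Q_{j-2}$ and $Q_j\ge S_{j-2}$. So (13) gives $\Delta_{j-1}<Q_{j-2}$.
- If $j-1\notin\Lambda$, then $P_j=S_{j-1}$, and $\Delta_j\ge\Sigma_{j-1}$ by Lemma 3(a). So (13) and (5) give $3\Delta_{j-1}<P_{j-1}\le3Q_{j-2}$.

This proves (14). Now take $\phi=\omega_{j-1}$ and put

$$\delta=\frac{e_j}{\phi(x_*)}\,\partial,\qquad\lambda=\lambda_j,\qquad\eta_i=\frac{e_j}{e_i}\quad(i<j),\qquad\eta=\sum_{i<j}r_i\eta_i.$$

We have $v(\lambda)=0$. By (14), the number $\gamma=p_j-p_{j-1}$ satisfies $0<\gamma<p_j$, $v(\eta)=\gamma$ and $v(\eta_i)\ge\gamma$. Write $b\equiv c$ if $v(b-c)>\gamma$. Then $\theta_j\equiv1$ and $U_j\equiv-\eta$, so $V_j\equiv\eta$. Direct differentiation and (12) give

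$$\delta\eta_i=\eta_i-\eta_i^2\equiv\eta_i,\qquad\delta\lambda=(1-\lambda)V_j\equiv(1-\lambda)\eta.$$

Let $R$ be $G_{j+1}$ or $U_{j+1}$. We may assume that $v(R)>0$, so $R\to0$.

In the first case, $R=r_{j+1}+r_j\lambda+\lambda\eta$. Hence $\lambda\to-r_{j+1}/r_j$ and

$$\delta R\equiv\bigl(r_j(1-\lambda)+\lambda\bigr)\eta.$$

The coefficient of $\eta$ tends to $r_j+r_{j+1}-r_{j+1}/r_j>0$.

In the second case, $1+R=(1-\lambda)^{r_j}\prod_{i<j}(1-\lambda\eta_i)^{r_i}$. Hence $|1-\lambda|\to1$, and logarithmic differentiation gives

$$\frac{\delta R}{1+R}\equiv-(r_j+\lambda)\eta.$$

Here $r_j+\lambda$ tends to $r_j$ or to $r_j+2$.

In both cases $v(\delta R)=\gamma$. By (11),

$$v(R)\le v(\partial R)=s_{j-1}-p_j+\gamma=s_{j-1}-p_{j-1}\le S_{j-1}-P_{j-1}=Q_j.\qquad\square$$

**Theorem 2.** *Suppose that conditions (W) hold. For almost every $f\in\mathcal P$ and every $p>P_m$, the set of admissible $u_0$ with*

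$$|u_m-x_*|\le|u_0-x_*|^p$$

*has density zero at $x_*$. Consequently, the maximal order of scheme (3) under (W) is exactly $P_m$.*

**Proof.** Take $f$ as in Lemma 2. If the set did not have density zero, it would contain a sequence outside $Z\cup\{x_*\}$ tending to $x_*$, and along it $p_m\ge p$. So it suffices to prove that $p_k\le P_k$ for all $k$.

Suppose that $p_i\le P_i$ for $i\le k$, but $p_{k+1}>P_{k+1}$. By Lemma 3(a), $k\in\Lambda$. Lemma 3(b) gives

$$\Sigma_{k-1}+\Delta_k<P_{k-1}.\tag{15}$$

Lemma 3(c), together with $s_{k-1}-p_{k-1}\le S_{k-1}-P_{k-1}$, gives

$$v(U_k)>P_k-p_{k-1}\ge Q_{k-1}>0.\tag{16}$$

By (15), $p_k>Q_{k-1}$. So (5) shows that $p_k>p_i$ for all $i\le k-2$.

*Case 1: $p_k<p_{k-1}$.* Then $v(1+U_k)=r_{k-1}(p_k-p_{k-1})<0$, contrary to (16).

*Case 2: $p_k=p_{k-1}$.* Put $j=k-1$. Then $\Delta_k=Q_j+\Delta_j$, so (15) implies (13). Lemma 4 gives $v(U_k)\le Q_{k-1}$, contrary to (16).

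*Case 3: $p_k>p_{k-1}$.* Put

$$a=\max_{i<k}p_i<p_k,\qquad g=a+v\Bigl(\sum_{i<k}r_i/e_i\Bigr)\ge0.$$

By (9), $U_k$ is the sum of $-e_k\sum_{i<k}r_i/e_i$ and terms with $v\ge2(p_k-a)$. Thus

$$v(U_k)=p_k-a+g\qquad\text{if }g<p_k-a.\tag{17}$$

By (16) and (17), $g>0$. So the maximum $a$ is attained at least twice, and $k\ge2$.

We next locate the indices at which it is attained. If $k\ge3$, Lemma 3(a,b) gives

$$p_{k+1}\le2s_{k-1}\le2S_{k-3}+2(r_{k-2}+r_{k-1})a.$$

On the other hand, (5) gives $P_{k-2}\ge\frac32P_{k-3}$ and $P_{k-1}\ge\frac52P_{k-3}$, and so

$$\begin{aligned}
P_{k+1}&=S_{k-1}+Q_{k-1}\ge S_{k-1}+S_{k-2}-P_{k-2}\\
&=2S_{k-3}+(2r_{k-2}-1)P_{k-2}+r_{k-1}P_{k-1}\\
&\ge2S_{k-3}+2(r_{k-2}+r_{k-1})P_{k-3}.
\end{aligned}$$

Hence $a>P_{k-3}$. Put $j=k-2$. For every $k\ge2$, we have shown that

$$p_j=p_{j+1}=a>p_i\qquad(i<j).$$

It follows that $g=v(G_{j+1})$ and $\Delta_{j+1}=Q_j+\Delta_j$. In particular,

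$$\Sigma_{k-1}\ge\Sigma_{j-1}+2\Delta_j+Q_j.\tag{18}$$

We claim that also

$$\Delta_k\ge Q_j.\tag{19}$$

If $k-1\notin\Lambda$, Lemma 3(a) gives $\Delta_k\ge\Sigma_{k-1}\ge Q_j$. Let $k-1\in\Lambda$. Since $G_{j+1}\to0$, we have $\lambda_j\to-r_{j+1}/r_j$. Therefore $1+U_{k-1}\to(1+r_{j+1}/r_j)^{r_j}\ne1$, and $v(U_{k-1})=0$. Lemma 3(c) at index $k-1$ gives $p_k\le s_j$, whereas $P_k=S_j+Q_j$. This proves (19).

Since $P_{k-1}=P_j+Q_j$, estimates (15), (18) and (19) imply (13). By Lemma 4, $g\le Q_j$. Moreover, (15), (18) and (5) give $\Delta_k<P_j\le Q_{k-1}$. Thus $p_k>P_{k-1}\ge a+g$. So (17) applies, and by (19)

$$v(U_k)=p_k-a+g\le p_k+Q_j-p_{k-1}\le P_k-p_{k-1}.$$

This contradicts (16) and completes the induction.

Finally, for a scheme of order greater than $P_m$, the set in the theorem would contain a neighbourhood of $x_*$ for some $p>P_m$. Hence no such scheme exists, and Theorem 1 shows that $P_m$ is attained. $\square$

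## 5. Three Step Schemes in Banach Space

Let $E\ne\{0\}$ be a real Banach space, let $F$ act from an open subset of $E$ to $E$, and let $r\ge1$. We use the following conditions (B).

**(B1)** $A_n$ and $B_n$ are bounded linear operators determined by $x_n$, $F(x_n)$, $F'(x_n)$, $[y_n,x_n;F]$ and $F^{(i)}(y_n)$ for $0\le i<r$.

**(B2)** On every finite dimensional family of data, they are Borel and separably valued.

**Theorem 3.** *Under conditions (B), scheme (2) has order at most $4r+2$. This bound is attained for $r=1$ in every $E$, and for all $r$ when $E=\mathbb R$.*

**Proof.** Choose $w\in E$ and a continuous linear functional $\ell$ with $\ell(w)=1$. Take $N\ge r+2$ and a closed ball $K\subset\mathcal P$ whose members satisfy $f''\ne0$ on $\overline D$. For $f\in K$, define

$$F(tw+h)=f(t)w+h\qquad(t\in\mathbb R,\ h\in\ker\ell).\tag{20}$$

Start at $x_n=u_0w$. Then $y_n=u_1w$, where $u_1$ is the scalar Newton iterate. Put $\phi=(t-u_0)^2(t-u_1)^r$ and $f_\tau=f+\tau\phi$. Along this line $A_n$, $B_n$ and $z_n$ are fixed, so $x_{n+1}$ is affine in $\tau$. Let $R(\tau)=\ell(x_{n+1})-x_*(\tau)$, where $x_*(\tau)$ is the zero of $f_\tau$ in $D$. Differentiating $f_\tau(x_*(\tau))=0$ twice gives

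$$R''(\tau)=\frac{\phi^2f_\tau''-2\phi\phi'f_\tau'}{(f_\tau')^3}\bigl(x_*(\tau)\bigr).$$

Suppose that $2^{-\nu-1}<|u_0-x_*|\le2^{-\nu}$, with $\nu$ large. The value $f_\tau(u_0)$ does not depend on $\tau$. So, on the whole interval where $f_\tau\in K$,

$$|u_0-x_*(\tau)|\asymp2^{-\nu},\qquad|u_1-x_*(\tau)|\asymp2^{-2\nu}.$$

At $x_*(\tau)$ we therefore have $|\phi|\asymp2^{-(2r+2)\nu}$ and $|\phi'|\asymp2^{-2r\nu}$. Hence $|R''|\asymp2^{-(4r+2)\nu}$.

If $|R''|\ge\kappa$ on an interval, the set $\{|R|\le\sigma\}$ has measure at most $6\sqrt{\sigma/\kappa}$. To see this, treat separately the subinterval where $|R'|\le\sqrt{\sigma\kappa}$ and its two complementary intervals. Thus, for $p>4r+2$, the inequality $|R|\le2^{-p\nu}$ holds on a set of $\tau$-measure $O(2^{-(p-4r-2)\nu/2})$.

These measures are summable in $\nu$. The integration over lines in the proof of Lemma 2 uses only the nodes $u_0,u_1$, and applies unchanged. It shows that, for almost every $f\in K$, the points $u_0$ with $|R(0)|\le|u_0-x_*|^p$ have density zero at $x_*$. Since $|R(0)|\le\|\ell\|\,\|x_{n+1}-x_*w\|$, the order is at most $4r+2$.

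For $E=\mathbb R$, Theorem 1 with $(r_0,r_1,r_2)=(2,r,1)$ and $\Lambda=\{2\}$ gives order $4r+2$.

For $r=1$, we recall why the scheme of [4] has order six. Let $F$ be smooth with a simple zero $x_*\in E$. Put $\varepsilon=\|x_n-x_*\|$ and $M=2[y_n,x_n;F]-F'(x_n)$. By the trapezoidal rule, $M=F'(y_n)+O(\varepsilon^2)=F'(x_*)+O(\varepsilon^2)$. The identity

$$u-M^{-1}F(u)-x_*=M^{-1}\bigl(M-[u,x_*;F]\bigr)(u-x_*),$$

applied to $u=y_n$ and then to $u=z_n$, gives errors $O(\varepsilon^4)$ and $O(\varepsilon^6)$. $\square$

**Remark 1.** Theorem 2 also bounds the order of the operator version of (3), for every $m$, provided that the weights preserve the line $\mathbb Rw$ on the operators (20) when the nodes lie on that line. The iteration then reduces to a scalar scheme satisfying (W). This covers weights formed from the permitted first derivatives and divided differences by sums, products, inverses and Borel scalar coefficients.

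## 6. Examples

**Example 1.** Let $m=3$ and $(r_0,r_1,r_2)=(2,1,1)$. The sets $\Lambda=\{1,2\}$, $\{2\}$, $\{1\}$ and $\emptyset$ give the maximal orders $5$, $6$, $7$ and $8$, respectively. With these four evaluations, five is therefore optimal for (2) if $A_n$ uses only the data at $x_n$. Any order above six requires $B_n$ to depend on $f(z_n)$.

**Example 2.** Continue scheme (2) by further lagged substeps, so that $\Lambda=\{2,\dots,m-1\}$. Take $r_0=2$, $r_1=\dots=r_{m-2}=r$ and $r_{m-1}=1$. The maximal orders are as follows.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $r=1$, lagged | 6 | 10 | 18 | 32 | 56 | 98 |
| $r=1$, no lag | 8 | 16 | 32 | 64 | 128 | 256 |
| $r=2$, lagged | 10 | 22 | 50 | 110 | 242 | 534 |
| $r=2$, no lag | 12 | 36 | 108 | 324 | 972 | 2916 |

Subtracting consecutive instances of (4) gives

$$P_{k+1}=2P_k+(r-2)P_{k-1}+P_{k-2}\qquad(k\ge3).$$

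For $r=1,2$, the characteristic polynomial has one real root $\rho>1$ and two complex roots of modulus $\rho^{-1/2}$. Since $P_m\to\infty$, we get $P_m\sim c\rho^m$ with $c>0$. For $r=1$ we have $\rho(\rho-1)^2=1$, so $\rho=1.7548\ldots$, the square of the plastic number. For $r=2$ we have $\rho=2.2055\ldots$.

For $r=1$, the best efficiency index is $P_m^{1/(m+1)}$. Since

$$6^{1/4}<10^{1/5}<4^{1/3}<18^{1/6},$$

such a continuation needs five substeps to beat the index $4^{1/3}$ of Ostrowski's two step scheme.

**Example 3.** The cancellation treated in Lemma 4 does occur. In Example 2, take $r=1$ and $m=5$. Use the weights (6), but double $W_2$. Then $e_2=O(\varepsilon^4)$ and $e_3=-e_2+O(\varepsilon^6)$, so the third substep only reflects the error. By (8), $e_4=O(\varepsilon^8)$. For $t-x_*=O(\varepsilon^8)$,

$$\omega_3'(t)=\omega_1(t)(2t-u_2-u_3)+\omega_1'(t)(t-u_2)(t-u_3)=O(\varepsilon^{10}).$$

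Thus $\mu_4=O(\varepsilon^{10})$ and $e_5=O(\varepsilon^{18})$. The substeps have orders $2,4,4,8,18$, instead of $2,4,6,10,18$. The last one gains ten orders, although $Q_4=8$. So Theorem 2 cannot be proved by bounding the gain of each substep separately.

## 7. Conclusions

For real scalar schemes (3) with Borel weights and prescribed Hermite data, recurrence (4) gives the exact maximal order for every pattern of lagged weights. With one derivative evaluation, a persistent lag lowers the growth rate of the order from $2$ to $1.7548\ldots$.

For the family (2) under conditions (B), the data of Ostrowski's scheme allow order six and no more, in every nonzero real Banach space. If $F'(y_n)$ is also available, the order is at most ten, and ten is attained on the real line.

We have not determined the maximal order for weights that lag by two or more substeps. In dimension greater than one, we have proved sharpness only for the bound six.
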